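# AN EXACT ANNOTATION THRESHOLD FOR INJECTIVE TREE LANGUAGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tîrnăucă and Tîrnăucă showed that injective tree languages are learnable from correction queries alone, and suggested annotated trees as an aid to learning. We determine how much annotation makes their result apply to all regular tree languages. Suppose that the alphabet has a constant and a symbol of rank at least two, and that each symbol $f$ can be annotated in $k_f$ ways. Disregarding trees below a size which depends only on the alphabets, every regular tree language has an injective annotation if and only if
$$\min_{y>0}\ \sum_f \frac{y^{rk(f)-1}}{k_f}<1 .$$
When the inequality holds, the annotated language can be made reversible, with a recognizer of size polynomial in that of any nondeterministic recognizer for the original. When it fails, even finite languages give counterexamples, and allowing any fixed number of states to share a correction does not help.

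*Keywords:* regular tree languages, correction queries, injective languages, reversible recognizers, annotated trees

## 1. Introduction

Angluin [2] proved in 1987 that regular languages can be learned from membership and equivalence queries. Becerra-Bonache, Dediu and Tîrnăucă [3] replaced membership queries by correction queries, in which the Teacher shows how to complete the input to a member of the language. Tîrnăucă and Tîrnăucă [14] carried this model over to trees. They also showed that equivalence queries are unnecessary for *injective* languages, those in which inequivalent trees receive different corrections. For strings, Mitrana and Tîrnăucă [11] later bounded the number of equivalence queries in terms of the number of repeated corrections.

Injectivity is a strong restriction. However, the last paragraph of [14] points out that trees in applications carry annotations which make learning easier. A language which is not injective may become injective once its nodes are annotated, and the question is how much annotation this takes.

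The classical construction, which goes back to Medvedev [10], writes at each node the rule that a recognizer applies there. The result is reversible in the sense of Angluin [1] and Sakakibara [13], and hence injective, but its alphabet grows with the recognizer. Sakakibara [13] showed that every context-free language has a reversible grammar, at the price of changing the shapes of the derivation trees. Homomorphic images of reversible string languages were studied in [9].

The closest earlier results are due to Crespi Reghizzi and San Pietro. They proved that two annotations per letter suffice to make any regular language strictly locally testable [5], and they obtained a counterpart for trees [6]. Strictly locally testable languages need not be injective, so these results do not answer our question. For identification in the limit, Charikar, Kleinberg and Pabbaraju [4] showed that a number of colours depending only on the alphabet suffices for every countable collection of string languages.

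In this paper we characterize the annotated alphabets which make all regular tree languages injective, trees of bounded size being set aside. The criterion resembles Kraft's inequality. If every symbol has the same number of annotations, the least sufficient number is $\lfloor\rho\rfloor+1$, where $\rho$ is the exponential growth rate of the number of trees. Thus it is independent of the recognizer but, unlike the number in [5], it grows with the alphabet. Above the threshold, the algorithm of [14] learns the annotated language with polynomially many correction queries. The lower bound concerns injectivity, and therefore that algorithm. It is not a bound on all possible learners.

Section 2 fixes the notation. Section 3 constructs the annotations and derives the consequence for learning. Section 4 proves the matching lower bound and gives examples. Section 5 lists some open questions.

## 2. Preliminaries

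Our notation follows [14], and general background can be found in [8].

### 2.1. Trees and Annotations

Throughout, $\Sigma$ is a ranked alphabet with at least one constant and with maximum rank $r\ge2$. The rank of $f$ is $rk(f)$. We write $T_\Sigma$ for the set of trees and $C_\Sigma$ for the set of contexts, that is, trees with exactly one occurrence of an extra constant $\xi$. Substituting a tree or context $t$ for $\xi$ in $p$ gives $t\cdot p$. The size $|t|$ is the number of nodes labeled by symbols of the alphabet.

An *annotated alphabet* is a ranked alphabet $\Gamma$ with a rank-preserving surjection $\pi:\Gamma\to\Sigma$, extended to trees node by node. A tree $u$ is an *annotation* of $\pi(u)$, and a language $T'\subseteq T_\Gamma$ is an *annotation* of $\pi(T')$. We put
$$k_f=|\pi^{-1}(f)|,\qquad \kappa=\min_{y>0}\sum_{f\in\Sigma}\frac{y^{rk(f)-1}}{k_f}.$$
The minimum exists because the sum tends to infinity both as $y\to0$ and as $y\to\infty$.

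### 2.2. Tree Recognizers and Correcting Contexts

A *recognizer* has finitely many states, some of them final, and rules $f(q_1,\dots,q_m)\to q_0$. We say that $q_i$ is at *position* $i$ of the rule. A run assigns states to the edges of a tree, including an edge above the root, in accordance with the rules. It *ends* in the state on that top edge, and it accepts if this state is final.

A recognizer is *deterministic* if no two rules have the same left side. It is *reversible* if it has one final state and no two rules with the same symbol differ in exactly one position. In particular, reversible recognizers are deterministic. A language is reversible if some reversible recognizer accepts it.

For a tree language $L$, let $u^{-1}L=\{p\mid u\cdot p\in L\}$, and write $u\equiv_L u'$ if $u^{-1}L=u'^{-1}L$. A class of this congruence is *live* if its trees satisfy $u^{-1}L\ne\emptyset$. A *correction function* for $L$ is a map $Cor$, constant on each class, such that

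- $Cor(u)=\xi$ if $u\in L$,
- $Cor(u)\in u^{-1}L$ if this set is non-empty, and $Cor(u)=\theta$ otherwise.

The correcting context of [14], the least element of $u^{-1}L$ in a Knuth-Bendix order, is an example. Our results hold for all correction functions.

**Definition 1.** A language $L$ is *$c$-injective* for $Cor$ if $Cor$ takes each value on at most $c$ classes of $\equiv_L$. It is *injective* if it is $1$-injective.

**Remark 1.** A reversible language is injective for every correction function.

*Proof.* All trees with correction $\theta$ are equivalent. Suppose that $Cor(u)=Cor(u')=p\neq\theta$. The accepting runs on $u\cdot p$ and $u'\cdot p$ end in the same state. By determinism, they agree on the subtrees hanging off the path to $\xi$. Descending this path and using reversibility, we find that $u$ and $u'$ reach the same state. □

### 2.3. Sums over Trees

We use the following standard fact about generating functions (see [7]).

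**Lemma 1.** *Give each symbol $f$ of a ranked alphabet with a constant a weight $h_f>0$. Let $h(t)$ be the product of the weights of the nodes of $t$, and let $\psi(y)=\sum_f h_fy^{rk(f)}$.*

1. *If $y>0$ and $\psi(y)\le y$, then $\sum_t h(t)\le y$.*
2. *If $\sum_t h(t)=y<\infty$, then $\psi(y)=y$.*

*Proof.* Let $S_j$ be the sum over the trees of size at most $j$. Splitting trees at the root gives $S_j\le\psi(S_{j-1})$, and $S_0=0$, so the first statement follows by induction. The same splitting, applied to the whole sum, gives the second. □

## 3. Making Regular Tree Languages Injective

**Theorem 2.** *If $\kappa<1$, there are numbers $N_0$ and $d$, depending only on the annotated alphabet, with the following property. For every recognizer $A$ over $\Sigma$ with $n$ states, the set of trees of size at least $N_0$ accepted by $A$ has an annotation $T'$ accepted by a reversible recognizer with at most $(n+1)^d$ states. If $A$ is deterministic, each of these trees has exactly one annotation in $T'$.*

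We prove the theorem through Lemmas 3–7. The plan is to cut trees into pieces of size $O(\log n)$ and to annotate each piece so that its larger half identifies it.

This alone cannot work. Near the root of a large complete binary tree, a small piece has more boundary edges than nodes, so its annotation cannot record the states on its boundary. We therefore add *registers* to the states. Their values are chosen freely by annotations near the leaves and are carried upwards. Where two registers meet, half of each is spent on describing the local piece, and the remaining halves form a new register.

### 3.1. Fragments and Sides

A *fragment* is a tree over $\Sigma\cup\{\Box\}$, where the new constant $\Box$ is called a *hole*. Holes do not count as nodes. The number of annotations of a fragment $X$ is denoted by $K(X)$. It is the product of the numbers $k_f$ over the nodes of $X$.

Let $P$ be a fragment with at least one node. The edge above its root and the edges leading to holes are *outer*, and the others are *inner*. Cutting an inner edge leaves a lower and an upper *side*. Both are fragments, the upper one having a new hole. We also count $P$ itself as a side, namely the only side of each outer edge.

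Since $\kappa<1$, some $y>0$ satisfies $\sum_f y^{rk(f)}/k_f<y$. By continuity, there are $x>1$ and $\varepsilon,\delta\in(0,1)$ such that
$$\delta+x\sum_f k_f^{\varepsilon-1}y^{rk(f)}\le y .$$
Put $H=y/\delta^2$ and $\gamma=x^{\varepsilon/3}$. Lemma 1, with weight $\delta$ for $\Box$, gives
$$\sum_Y x^{|Y|}K(Y)^{\varepsilon-1}\le H, \tag{1}$$
where $Y$ ranges over the fragments with at most two holes. In particular, $H\ge1$. Every such fragment $X$ satisfies $x^{|X|}/K(X)\le H$, and hence
$$K(X)^{-\varepsilon}\le H\gamma^{-3|X|}. \tag{2}$$
Choose $\eta>0$ such that $1-\eta\ge1/\gamma$ and $\eta N\gamma^{-N/2}<1$ for all $N\ge1$. Finally, choose $N_0$ such that
$$4H^2\gamma^{-N_0}\le\eta. \tag{3}$$

The next proof is an inductive counting argument of the kind used by Rosenfeld [12].

**Lemma 3.** *Suppose that, for each side $X$ of a fragment $P$, at most $\eta\gamma^{-2|X|}K(X)$ annotations of $X$ are forbidden. Then $P$ has an annotation whose restriction to each side is allowed.*

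*Proof.* Choose a centroid $o$, so that every side containing $o$ has at least $|P|/2$ nodes, and regard $o$ as the root. Let $U_v$ consist of $v$ and its descendants in this orientation. The sides are the sets $U_v$ and, for $v\ne o$, their complements.

Annotate the nodes independently and uniformly. Let $G_v$ be the event that no $U_w\subseteq U_v$ receives a forbidden annotation, and let $g_v$ be its probability. We claim that
$$g_v\ge\gamma^{-1}\prod_{w\text{ child of }v}g_w .$$
If this holds below $v$, then the product is at least $\gamma^{1-|U_v|}$. By independence,
$$g_v\ge\prod_w g_w-\eta\gamma^{-2|U_v|}\ge(1-\eta)\prod_w g_w ,$$
which proves the claim. In particular, $g_o>0$.

Let $X$ be the complement of $U_v$, where $v\neq o$. Iterating the claim gives $g_o\ge\gamma^{-|X|}g_v$. The event $G_v$ is independent of the annotation of $X$. Hence the probability that $G_o$ holds and $X$ receives a forbidden annotation is at most
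$$g_v\,\eta\gamma^{-2|X|}\le\eta\gamma^{-|P|/2}g_o .$$
There are fewer than $|P|$ such sides $X$, so these probabilities add up to less than $g_o$. □

### 3.2. Pieces

Add to $A$ a new state $q_f$ and, for each rule leading to a final state, a copy leading to $q_f$. Make $q_f$ the only final state. If $A$ was deterministic, every tree has at most one run ending in $q_f$. From now on $n$ includes $q_f$.

We use four *kinds*: $\mathsf{ch}$ (chain), $\mathsf{fk}$ (fork), $\mathsf{md}$ (medium) and $\mathsf{rt}$ (root). Put
$$b_1=N_0+\lceil\log_\gamma(4n^2)\rceil .$$
A *frame* is a fragment with at most $rb_1$ nodes and at most $r$ holes, in which each outer edge is marked with a state of $A$ and a kind. Let $\Phi$ consist of all frames and an extra element $*$. A *register* is an element of $\mathcal R=\Phi\times\Phi$, and we write $0$ for $(*,*)$. Put
$$b_2=b_1+\lceil\log_\gamma|\mathcal R|\rceil .$$
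Then $|\mathcal R|=n^{O(1)}$ and $b_2=O(\log n)$. A tree $t$ is *big* if $|t|\ge b_2$, and *medium* if $b_1\le|t|<b_2$.

A *port* is a triple consisting of a state of $A$, a kind and a register. Ports of kind $\mathsf{md}$ must have register $0$, and the only port of kind $\mathsf{rt}$ is $z=(q_f,\mathsf{rt},0)$. A tree *fits*

- a port of kind $\mathsf{ch}$ or $\mathsf{fk}$ if it is big,
- a port of kind $\mathsf{md}$ if it is medium, and
- the port $z$ if its size is at least $N_0$.

The following procedure cuts a fragment from the top of a tree.

```
Procedure HEAD(t)
  v := the root of t;
  loop
    if at least b_1 nodes of t lie outside the subtree at v then
      return t with that subtree replaced by a hole;           (a chain)
    if no direct subtree at v is big then
      return t;                                                (a block)
    if at least two direct subtrees at v are big then
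      return t with all big and medium direct subtrees
        at v replaced by holes;                                (a fork)
    v := the root of the only big direct subtree at v;
  end loop
```

A block has no hole. A chain has one hole, which replaces a big tree. A fork has at least two holes, all with the same parent, and at most $rb_1$ nodes. In every case the result has at most $b_1+rb_2$ nodes.

**Definition 2.** A *piece* is a fragment with a port on each outer edge such that, for some *witness* tree $t$, the following conditions hold. Here $R=(\alpha,\beta)$ is the register of the root port.

1. The fragment is HEAD$(t)$, and $t$ fits the root port.
2. $A$ has a run on the fragment which agrees with the states in all its ports.
3. The hole of a chain has kind $\mathsf{ch}$ and register $R$.
4. A hole of a fork has kind $\mathsf{fk}$ or $\mathsf{md}$ according as it replaces a big or a medium subtree of $t$. Let $\varphi$ be the frame obtained from the fork by forgetting all registers. The two leftmost holes of kind $\mathsf{fk}$ have registers $(\varphi,\alpha)$ and $(\varphi,\beta)$, respectively, and the other holes have register $0$.

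Pieces have $O(\log n)$ nodes and at most $r+1$ ports, so there are $n^{O(1)}$ of them.

An *assembly with port $s$* is defined inductively as a piece with root port $s$ in which each hole is filled by an assembly with the port of that hole.

**Lemma 4.** *Let $s$ be a port with state $q$. A tree $t$ underlies an assembly with port $s$ if and only if $t$ fits $s$ and $A$ has a run on $t$ ending in $q$. If this run is unique, so is the assembly.*

*Proof.* Suppose that $t$ fits $s$ and has such a run. Then HEAD$(t)$, the run and $s$ determine a piece. The subtrees of $t$ in its holes are smaller than $t$ and fit their ports, so induction gives an assembly.

Conversely, the runs on the pieces of an assembly combine into a run on its tree $t$. We show by induction that $t$ is a witness for the top piece. This is clear for a block. Otherwise, let $t'$ be a witness. By induction, each hole holds a big tree in both $t$ and $t'$, or a medium tree in both. Hence the subtree at any node of the piece is either the same in $t$ and $t'$ or big in both. It follows that HEAD$(t)=$ HEAD$(t')$ and that $t$ fits $s$.

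Thus the top piece is determined by $t$, $s$ and the run. If the run is unique, then so are the runs on the subtrees in the holes which end in the states of those holes. Uniqueness of the assembly follows by induction. □

### 3.3. Annotating the Pieces

Chains which differ only in their register form a *family*. Each block and each fork is a family by itself. All pieces of a family will receive the same annotation.

**Remark 2.** At most $\gamma^{|P|-N_0}$ families of blocks or chains have a given underlying fragment $P$.

*Proof.* A chain has $|P|\ge b_1$, and there are at most $3n^2$ families on $P$. A block has $|P|\ge N_0$. The number of ports it fits is $1$ if $|P|<b_1$, is $n+1$ if it is medium, and is $2n|\mathcal R|+1$ if it is big. In each case the bound follows from the choice of $b_1$ and $b_2$. □

A side $X$ of a block or chain $P$ is *large* if $K(X)^2\ge K(P)$.

**Lemma 5.** *The families can be annotated so that no large side of a block or chain is equal, as an annotated fragment, to a side of a piece from another family.*

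*Proof.* Treat the families of blocks and chains in order of non-decreasing $K$, and then the forks. For each side $X$ of the current family, forbid all annotations already given to a large side with the same underlying fragment in an earlier family of blocks or chains.

If anything is forbidden, then $X$ has at most two holes. Consider an earlier fragment with a large side equal to $X$. Let $Y$ be the opposite side, or $\Box$ if there is none. Then $Y$ has at most two holes and $K(Y)\le K(X)$. The earlier fragment, together with the location of the side, is obtained by putting one of $X,Y$ into a hole of the other. This can be done in at most four ways.

By Remark 2 and (1)–(3), the number of forbidden annotations of $X$ is at most
$$
\begin{aligned}
4\sum_{Y:\,K(Y)\le K(X)}\gamma^{|X|+|Y|-N_0}
&\le4\gamma^{|X|-N_0}K(X)^{1-\varepsilon}\sum_Y x^{|Y|}K(Y)^{\varepsilon-1}\\
&\le4H^2\gamma^{-N_0}\gamma^{-2|X|}K(X)\\
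&\le\eta\gamma^{-2|X|}K(X).
\end{aligned}
$$
So Lemma 3 supplies an annotation for the current family.

Suppose that, at the end, a large side $X$ of $P$ equals a side $X'$ of a piece $P'$ from another family. If $P$ was treated first, this annotation was forbidden for $P'$. If $P'$ was treated first, it is a block or chain with $K(P')\le K(P)\le K(X')^2$. Then $X'$ is large, and the annotation was forbidden for $P$. □

### 3.4. The Recognizer $B$

From now on pieces carry the annotations of Lemma 5. We first choose a *centre* in each piece.

The centre of a fork is the parent of its holes. For a block or chain $P$, consider the nodes $v$ such that the fragment $X$ rooted at $v$ satisfies $K(X)^2>K(P)$. The root is such a node, since $K(P)>1$ by (2) and (3). Two such fragments cannot be disjoint, so these nodes form a path. The centre is the lowest of them. Every side containing the centre is then large.

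Next we assign a state of $B$ to each edge of each piece.

- The state of an outer edge is its port.
- The state of an inner edge $e$ is the *view* of the side of $e$ which does not contain the centre. The view is that annotated fragment, with $e$ marked and with the ports on its other outer edges. It is called *lower* or *upper* according to the side.
- There is one exception. If a view contains both ports of a chain, their common register is omitted. We call such a view *blanked*.

A view does not record which piece it came from. For each piece and each of its nodes $v$, the recognizer $B$ has the rule
$$g(s_1,\dots,s_m)\to s_0 .$$
Here $g\in\Gamma$ labels $v$, the state $s_0$ is that of the edge above $v$, and $s_1,\dots,s_m$ are those of the edges below $v$. The only final state is $z$.

Position $i$ of a rule is *inward* if $i=0$ and $s_0$ is a lower view, or if $i>0$ and $s_i$ is an upper view. This happens exactly when the corresponding edge leads from $v$ towards the centre. So the rule of a centre has no inward position, and every other rule has exactly one. A view at any other position describes the side away from $v$.

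**Remark 3.** The view at an inward position contains $v$ and everything beyond the other edges of $v$. It therefore determines the rule, with one exception. If it is blanked and its two ports lie in different directions from $v$, it determines the rule up to the omitted register. That register is then shown at two other positions.

**Lemma 6.** *The recognizer $B$ is reversible.*

*Proof.* Take two rules with the same symbol which agree at all positions except possibly $i$. Let them come from a node $v$ of a piece $P$ and a node $v'$ of a piece $P'$. If some position $j\ne i$ is inward, the rules are equal by Remark 3, since a register shown at two positions is shown at a position other than $i$.

Assume now that no position other than $i$ is inward. Let $X$ be the side containing $v$ of the edge at position $i$, and define $X'$ likewise. The symbol and the common states show that $X$ and $X'$ are the same annotated fragment, with $v$ and $v'$ in the same place. They also give the ports on the outer edges other than the edge at position $i$, except for a blanked register.

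If $i$ is inward in both rules, the states at $i$ are the views of $X$ and $X'$. These are equal, because a register blanked in a common state is also blanked in them. Otherwise, by symmetry, we may assume that $v$ is the centre of $P$.

*Case I) $P$ is a fork.* At least one of its two leftmost holes of kind $\mathsf{fk}$ is at a position other than $i$. So $v'$ is the parent of a hole with the same port, and $P'$ is a fork with centre $v'$. The register of this port names the frame of both $P$ and $P'$.

The root registers agree as well. For $i\ne0$ the root register is shown at position $0$. For $i=0$ it is recovered from the two registers $(\varphi,\alpha)$ and $(\varphi,\beta)$. Hence $P=P'$ and $v=v'$.

*Case II) $P$ is a block or a chain.* The side $X$ is large, so by Lemma 5 the pieces $P$ and $P'$ belong to the same family. If $i>0$, both $X$ and $X'$ contain the root, and so $v=v'$. If $i=0$, they are the fragments rooted at $v$ and $v'$, and $K(X')^2=K(X)^2>K(P)$. They have the same size and cannot be disjoint, so again $v=v'$.

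The two rules can now differ only in the register of a chain. If the state at $i$ shows this register, it contains exactly one of the two ports. The other port then appears, with the same register, in a common state. So the rules are equal. □

**Lemma 7.** *The recognizer $B$ reaches a port $s$ on a tree $u$ if and only if $u$ is the annotated tree of an assembly with port $s$.*

*Proof.* The states assigned to the edges of an assembly form a run of $B$.

Conversely, take a run on $u$ ending in $s$. Let $U$ be the set of nodes which can be reached from the root without crossing an edge whose state is a port. Each of the $|U|-1$ edges inside $U$ is inward at exactly one of its ends, and each node has at most one inward edge. So exactly one node $o\in U$ has none, and all inward edges lead towards $o$.

The rule at $o$ is the rule of the centre of some piece $P$. Moving away from $o$ and applying Remark 3 at each node, we find that the symbols and states on $U$ are those of $P$.

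The only possible deviation is at the node where the two ports of a blanked view separate. There the run may use the register $R'$ of another chain with the same root kind. In that case we replace $P$ by the member of its family with register $R'$. This member exists, since conditions 1 and 2 of Definition 2 do not involve registers. The replacement changes only the states which show the register, and all of these lie beyond that node.

So $U$, with its boundary states, is a piece. Induction on the subtrees below $U$ completes the assembly. □

Theorem 2 now follows. Let $T'$ be the language of $B$. By Lemmas 4 and 7, applied to the port $z$, the set $\pi(T')$ consists of the accepted trees of size at least $N_0$. The same lemmas give the uniqueness of annotations. The recognizer is reversible by Lemma 6. Its states come from the edges of $n^{O(1)}$ pieces of size $O(\log n)$, so there are $n^{O(1)}$ of them.

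### 3.5. The Learner

The algorithm $L_{RTL}C^{inj}$ of [14, Corollary 8 and Algorithm 3] learns every injective regular tree language from correction queries alone. It keeps one tree for each correction seen, and queries every symbol applied to these trees. For a language over $\Gamma$ with $M$ classes, it therefore asks at most $|\Gamma|M^r$ queries. Its output has one state for each correction seen, so it succeeds only on injective languages.

**Corollary 8.** *If $\kappa<1$, the alphabet $\Gamma$ can be extended once and for all by finitely many symbols, used only in trees of size less than $N_0$, so that every regular $T\subseteq T_\Sigma$ has a reversible annotation $T'$. For every Knuth-Bendix order, $L_{RTL}C^{inj}$ learns $T'$ with a number of correction queries to $T'$ which is polynomial in the number of states of a smallest nondeterministic recognizer for $T$.*

*Proof.* Introduce a new annotated symbol for each node of each tree of size less than $N_0$. For those of these trees which belong to $T$, add rules to $B$, with fresh states on the inner edges and $z$ above the root. Each new symbol occurs in at most one rule, so $B$ stays reversible. Since $z$ occurs in no left side, no further trees are accepted. The number of classes of $T'$ is at most one more than the number of states, and Remark 1 applies. □

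Erasing the annotations from the learned recognizer gives a nondeterministic recognizer for $T$.

## 4. The Lower Bound

The condition $\kappa<1$ cannot be weakened, even to $\kappa\le1$.

**Theorem 9.** *Let $\kappa\ge1$. For all positive integers $c$ and $N_0$ there is a finite language $T\subseteq T_\Sigma$, all of whose trees have size at least $N_0$, such that no annotation of $T$ over $\Gamma$ is $c$-injective for any correction function.*

The reason is that every live class contains a light tree or has a light correction. There are too few of either to describe all finite languages. We make this precise in three lemmas, with constants unrelated to those of Section 3.

Put $w_f=\kappa k_f\ge k_f$. The *weight* $W(t)$ of a tree or context is the product of the $w_f$ over its nodes, and over $\Gamma$ we put $W(u)=W(\pi(u))$. By the definition of $\kappa$,
$$\sum_f y^{rk(f)}/w_f\ge y\quad\text{for all }y>0, \tag{4}$$
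with equality at some $y_0$. Since $1+y_0^r>y_0$, at least one $w_f$ exceeds $1$. Let
$$\psi_\tau(y)=\sum_f k_fw_f^{-\tau}y^{rk(f)} .$$
Then $\psi_2(y_0)\le y_0$.

Fix a constant $a$ and a symbol $g$ of rank $r$ in $\Sigma$. For $s\in T_\Sigma$, let $p_s=g(\xi,s,a,\dots,a)$. With $N=\max(c,N_0)$, define the *seeds*
$$t_i=a\cdot(p_a)^i\cdot p_{g(a,\dots,a)}\cdot(p_a)^{N-i},\qquad 0\le i\le c .$$
These are distinct trees with a common size $\ell\ge N_0$ and a common weight $Z_0$.

**Lemma 10.** *There are $\varepsilon\in(0,1)$ and $\delta>0$ with the following properties.*

1. *For every annotation $u_0$ of a seed, the sum of $W(u)^{\varepsilon-2}$ over the trees $u\in T_\Gamma$ with no subtree $u_0$ is at most $y_0$.*
2. *The sum of $W(p)^{-2-\varepsilon/2}$ over $p\in C_\Gamma$ is at most $y_0/\delta$.*

*Proof.* By Lemma 1, $\sum_uW(u)^{-2}\le y_0$, so the finite part of this sum with $|u|<\ell$ is strictly less than $y_0$. Choose $\varepsilon$ so small that
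$$\sum_{|u|<\ell}W(u)^{\varepsilon-2}\le y_0\qquad\text{and}\qquad\psi_{2-\varepsilon}(y_0)\le y_0+Z_0^{-2}.$$
Let $S_j$ be the sum in statement 1 restricted to $|u|\le j$. Then $S_j\le y_0$ for $j<\ell$.

For $j\ge\ell$, the number $\psi_{2-\varepsilon}(S_{j-1})$ is the sum over all trees whose direct subtrees are counted in $S_{j-1}$. These include every tree counted in $S_j$. They also include $u_0$, which is not counted there. By induction,
$$S_j\le\psi_{2-\varepsilon}(S_{j-1})-Z_0^{\varepsilon-2}\le y_0 .$$

For statement 2, put $\delta=y_0-\psi_{2+\varepsilon/2}(y_0)$. This is positive because some $w_f$ exceeds $1$. Now apply Lemma 1 to $\Gamma\cup\{\xi\}$, with weight $\delta$ for $\xi$. □

**Lemma 11.** *There are constants $\nu\in(0,1)$ and $D$ with the following property. If $T$ contains the seeds and all its trees have weight at most $Z$, then every $c$-injective annotation $T'$ of $T$ has at most $DZ^\nu$ live classes.*

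*Proof.* Choose in $T'$ one annotation of each seed. These $c+1$ trees all have correction $\xi$, so two of them, $u_0$ and $u_1$, are equivalent. Suppose that $u_1$ comes first lexicographically in prefix notation.

Replacing a subtree $u_0$ by $u_1$ preserves the class, the size and the weight of a tree, and it decreases the prefix notation. Hence every tree is equivalent to one of the same weight with no subtree $u_0$. By Lemma 10, for any $V>0$, at most $y_0V^{2-\varepsilon}$ classes contain a tree of weight at most $V$.

Every other live class contains a tree $u$ with $W(u)>V$. Its correction $p$ satisfies $W(u)W(p)\le Z$, so $W(p)<Z/V$. By Lemma 10 and $c$-injectivity, there are at most $c(y_0/\delta)(Z/V)^{2+\varepsilon/2}$ such classes.

For $V=Z^{(4+\varepsilon)/(8-\varepsilon)}$, both bounds are constant multiples of $Z^\nu$, where
$$\nu=\frac{8-2\varepsilon-\varepsilon^2}{8-\varepsilon}<1 .$$
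□

For $S\subseteq T_\Sigma$, an *$S$-comb* is a tree $t_0\cdot p_{s_1}\cdots p_{s_j}$ with $j\ge1$ and $s_1,\dots,s_j\in S$. Its weight is at least $Z_0$.

**Lemma 12.** *For every $\mu\in(0,1)$ there is a finite set $S$ such that, for every $\Lambda>0$, some weight $Z$ is shared by more than $\Lambda Z^\mu$ different $S$-combs.*

*Proof.* Suppose that $\sum_{s\in T_\Sigma}W(s)^{-\mu}=y<\infty$. Then Lemma 1 and (4) give the contradiction
$$y=\sum_fw_f^{-\mu}y^{rk(f)}>\sum_fy^{rk(f)}/w_f\ge y .$$
So the sum diverges. Since $W(p_s)/W(s)$ is constant, some finite $S$ satisfies $\sum_{s\in S}W(p_s)^{-\mu}\ge2$.

Different sequences $s_1,\dots,s_j$ give different combs. For fixed $j$, the sum of $W^{-\mu}$ over these combs is at least $2^jZ_0^{-\mu}$, and they have at most $(j+1)^{|S|}$ different weights. Thus some weight $Z$ is shared by at least
$$Z^\mu\cdot\frac{2^j}{Z_0^{\mu}(j+1)^{|S|}}$$
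of them. The fraction tends to infinity with $j$. □

We can now prove Theorem 9. Fix $\mu\in(\nu,1)$ and take $S$ from Lemma 12. Let $b$ bound the sizes of the seeds and of the trees in $S$, and let $E$ be the number of $\Gamma$-trees of size at most $b$.

For $Z\ge Z_0$, consider the languages $T$ consisting of the seeds and a finite set of $S$-combs of weight $Z$. At every node of a tree in such a language, all direct subtrees except the first have size at most $b$.

Suppose that $T$ has a $c$-injective annotation $T'$. Take the recognizer whose states are the live classes of $T'$, keeping only the rules used on trees of $T'$. It accepts $T'$, and by Lemma 11 it has at most $M=\lceil DZ^\nu\rceil$ states.

Number the states, beginning with the classes which contain a tree of size at most $b$. Then every argument of a rule other than the first has number at most $E$. So the left sides of the rules come from a fixed list of at most $|\Gamma|E^{r-1}M$ possibilities. Choosing the final states, and at most one right side for each left side, we obtain at most
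$$2^M(M+1)^{|\Gamma|E^{r-1}M}$$
recognizers. Since $\nu<\mu$, this is at most $2^{\Lambda Z^\mu}$ for a constant $\Lambda$ independent of $Z$.

Each recognizer determines $T$. For the weight $Z$ which Lemma 12 gives for this $\Lambda$, there are more than $2^{\Lambda Z^\mu}$ languages $T$. One of them has no $c$-injective annotation, and Theorem 9 is proved.

Combining Theorems 2 and 9 with Remark 1 gives the characterization.

**Corollary 13.** *Let $\Sigma$ have a constant and a symbol of rank at least two, and fix any Knuth-Bendix order on $C_\Gamma$. The following statements are equivalent.*

1. *$\kappa<1$.*
2. *For some $N_0$, every regular language whose trees have size at least $N_0$ has a reversible annotation.*
3. *For some $N_0$, every such language has an injective regular annotation.*
4. *For some $c$ and $N_0$, every finite language whose trees have size at least $N_0$ has a $c$-injective annotation.*

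In the following examples, a number of annotations is *sufficient* if these statements hold.

**Example 1.** Suppose that every symbol has $k$ annotations. Then $\kappa=\rho/k$, where $\rho=\min_{y>0}\sum_fy^{rk(f)-1}$. By Lemma 1, the series $\sum_tx^{|t|}$ has radius of convergence $1/\rho$, so $\rho$ is the growth rate of $T_\Sigma$. The least sufficient $k$ is $\lfloor\rho\rfloor+1$.

For $\Sigma=\{f/2,a/0\}$ we have $\rho=2$. Three annotations are sufficient, and one bit per node is not.

For the alphabet $\{f/3,g/2,a/0,b/0\}$ of the running example in [14], we have $\rho=\min_y(2/y+y+y^2)\approx3.93$. Four annotations are sufficient, and three are not.

**Example 2.** Consider binary skeletons, with one binary symbol and $\sigma$ terminal symbols. Leave the terminals unannotated and give the inner nodes $k$ annotations. Then
$$\kappa=\min_{y>0}\left(\frac{\sigma}{y}+\frac yk\right)=2\sqrt{\sigma/k},$$
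so the least sufficient $k$ is $4\sigma+1$. The same number results if only the terminals are annotated, as in a lexicalized grammar.

## 5. Concluding Remarks

We have determined which annotated alphabets let the correction-only algorithm of [14] reach every regular tree language, apart from trees of bounded size. The threshold does not depend on the order on contexts, and it is the same for reversible, injective and $c$-injective languages.

Three questions remain open. First, the exponent $d$ given by our construction grows as $\kappa$ approaches $1$, and we do not know whether it must. Second, our treatment of $\kappa=1$ uses the fact that the minimum defining $\kappa$ is attained. This fails for alphabets of maximum rank one, so the boundary case for strings needs a different argument. Third, our annotations are obtained by a counting argument, and it would be useful to know how close the annotations found in linguistic data come to being injective.
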